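# Contraction-Gauge Selection Beyond Diagonal Folds: A Certified Algorithm and a Sharp $2\ln K$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of an invertible $T$ in $AB=(AT)(T^{-1}B)$ when both factors are quantized with per-vector ranges and subtractive dither. Sao et al. proved that a geometric program finds the best diagonal $T$. They left open the same problem over $\mathrm{GL}(K)$, with or without a condition-number bound. We determine its polynomial-time approximability, including the leading constant.

First, we extend the geometric program to every block size $s$ and every condition-number bound. The resulting algorithm returns a gauge and a lower bound on the optimum. For the leading error, their ratio is at most $\min\{s,\,2\ln K+5\}$, up to solver accuracy. The case $s=1$ recovers global optimization over diagonal gauges.

Second, we prove that the ratio $2\ln K$ is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. It is hard to distinguish products for which a block rotation almost attains the nuclear-norm floor from products for which every invertible gauge exceeds that floor by a factor $(2-\delta)\ln K$. We also obtain matching thresholds for the exact expected error, including its bilinear term.

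## 1 Introduction

Let $A\in\mathbb R^{m\times K}$ and $B\in\mathbb R^{K\times n}$ be factors that will be rounded to low precision and then multiplied. The grid for a row of $A$ or a column of $B$ is set by its largest entry. The error therefore depends on the basis used for the shared index, although the product does not:
$$AB=(AT)(T^{-1}B),\qquad T\in\mathrm{GL}(K).$$
Following Sao et al. (2026a), we call $T$ a *contraction gauge*, and a positive diagonal gauge a *fold*.

That paper gives an exact formula for the expected product error. Its central optimization theorem shows that minimizing this error over bounded folds is a geometric program (GP), and so can be done globally. Optimization over all invertible gauges, including condition-number constraints, is stated there as an open problem.

A sequel (Sao et al., 2026b) proves a nuclear-norm lower bound and constructs an unconstrained gauge whose leading error is within $O(\log(K(m+n)))$ of it. This does not say how closely the best gauge for a given product can be approximated. We answer that question.

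**Guarantees for the leading error.** Ratios are stated up to solver accuracy. The last column assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and holds for every fixed $\delta>0$.

| Gauge family | Sao et al. (2026a,b) | Ratio proved here | Ratio ruled out here |
|---|---|---|---|
| Bounded folds | $1$ | $1$ | |
| Blocks of size $s$, condition number $\le\kappa$ | | $\min\{s,2\ln K+5\}$ | $(2-\delta)\ln K$, even for $s\le K^\delta$ |
| Dense, condition number $\le\kappa$ | | $2\ln K+5$ | $(2-\delta)\ln K$, for every $\kappa$ |
| All of $\mathrm{GL}(K)$ | $O(\log(K(m+n)))$ | $2\ln K+5$ | $(2-\delta)\ln K$ |

**Certified selection.** We replace each squared range by the largest mean square of a block. The resulting objective depends only on $TT^\top$ and is exact for folds. A short sequence of semidefinite programs minimizes it, and a random block rotation turns the minimizer into a gauge (Theorem 4.1).

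**Optimality.** Our main result shows that no efficient method has a better worst-case leading constant (Theorem 5.1 and Corollary 5.2). This holds even if the method may return any invertible gauge and is compared only with block rotations.

**Method.** We use $q$ orthonormal bases of functions on the plane $\mathbb F_q^2$. A random signed sum of characters on a line is exactly flat in every one of them. Conversely, we show that a gauge that does not correlate with these bases incurs the full Gaussian range on such rows. Rows of negligible total energy then make the choice among the bases encode Label Cover.

**Scope.** We treat one shared gauge, per-vector ranges, and the dither model. The hardness results are asymptotic worst-case statements under randomized reductions. All proofs appear in Appendix A.

## 2 Related Work

**Gauge selection.** The closest works are Sao et al. (2026a,b). The second attains the nuclear-norm floor at Hadamard dimensions, as an infimum, if the two output axes may also be rotated. With contraction gauges alone, it balances the Gram matrices and then rotates. This gives the factor $2\ln(4K(m+n))$ when $K$ is a power of two.

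WUSH (Chen et al., 2026) and CAT (Federici et al., 2026) also combine second-moment balancing with a Hadamard transform. WUSH proves near-optimality for integer formats under Gaussian or Laplacian data. Our algorithm uses the same balance-then-rotate principle and a standard maximal inequality. It adds block and condition-number constraints and removes the dependence on $m+n$.

**Learned transforms and hardness.** SpinQuant (Liu et al., 2025) and ThinQuant (Makni et al., 2026) optimize rotations numerically. White and Singal (2026) prove NP-hardness for choosing a rounding distribution on a fixed grid. Other objectives with orthogonality constraints are also known to be hard (Briët et al., 2017; Lai et al., 2024). We know of no earlier hardness result for gauge selection.

**Tools.** Several ingredients of our proof have precedents.

- Tests that compare one random sign with a nearly Gaussian sum of signs appear in geometric hardness proofs (Kindler et al., 2010; Guruswami et al., 2016).
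- Decoding short lists of labels is standard for covering problems (Lund and Yannakakis, 1994).
- Our bases are mutually unbiased bases of Kerdock type (Calderbank et al., 1997).
- The moment and incidence counts behind Lemma 6.2 are in the style of finite-field restriction theory (Mockenhaupt and Tao, 2004; Lewko, 2014).
- Lemma 6.3 is a sharp-constant variant of Sudakov minoration for random signs (Ledoux and Talagrand, 1991, Chapter 4). Its proof uses the interpolation method of Carmona and Hu (2006).

## 3 The Product-Error Objective

### 3.1 Ranges and energies

Assume that $A$ and $B$ are nonzero and rational. Define
$$
\begin{aligned}
R_A(T)&=\sum_i\|A_{i,:}T\|_\infty^2,& W_A(T)&=\|AT\|_F^2,\\
R_B(T)&=\sum_j\|T^{-1}B_{:,j}\|_\infty^2,& W_B(T)&=\|T^{-1}B\|_F^2,
\end{aligned}
$$
and, for $\gamma\ge0$,
$$F_\gamma(T)=R_AW_B+R_BW_A+\gamma KR_AR_B.\tag{1}$$

Under independent non-overloading subtractive dither, an entry in a vector of range $R$ has error variance $cR^2$. Here $c=1/(12(2^{b-1}-1)^2)$ for $b$ bits. The identity of Sao et al. (2026a) then gives
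$$\mathbb E\|\hat A\hat B-AB\|_F^2=c\,F_c(T).$$
Thus $\gamma=c$ corresponds to the exact error and $\gamma=0$ to the leading error.

### 3.2 Gauge families and the floor

For $s\mid K$ and $\kappa\in[1,\infty]$, let $\mathcal G(s,\kappa)$ be the invertible block-diagonal matrices with $s\times s$ blocks and spectral condition number at most $\kappa$. Then $\mathcal G(K,1)=\mathrm O(K)$ and $\mathcal G(K,\infty)=\mathrm{GL}(K)$. Column signs and a common scalar do not affect (1). Hence $\mathcal G(1,\kappa)$ is equivalent to the folds with entries in $[1,\kappa]$.

We have $KR_A\ge W_A$, $KR_B\ge W_B$, and $W_AW_B\ge\|AB\|_*^2$. These give the floor of Sao et al. (2026b):
$$F_\gamma(T)\ge\mathcal N_\gamma:=\frac{2+\gamma}{K}\,\|AB\|_*^2 .\tag{2}$$
If the energies are balanced and both squared ranges exceed their flat values by a factor $\eta$, the error exceeds this floor by the factor
$$\rho_\gamma(\eta)=\frac{2\eta+\gamma\eta^2}{2+\gamma}.$$
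In particular, $\rho_0(\eta)=\eta$.

## 4 Certified Selection Beyond Folds

Let $I_1,\dots,I_{K/s}$ be the coordinate blocks. For block-diagonal $P\succ0$ with blocks $P_r$, set
$$r_A(P)=\frac1s\sum_i\max_r A_{i,I_r}P_rA_{i,I_r}^\top,\qquad w_A(P)=\operatorname{tr}(APA^\top).$$
Define $r_B$ and $w_B$ in the same way from $B^\top$. Our relaxation is
$$G(P)=r_A(P)\,w_B(P^{-1})+r_B(P^{-1})\,w_A(P)+\gamma K\,r_A(P)\,r_B(P^{-1}).\tag{3}$$
It satisfies $G(TT^\top)\le F_\gamma(T)$. For $s=1$ equality holds, and (3) is the objective of the fold GP.

**Theorem 4.1 (Certified gauge selection).** *Let $s\mid K$, and let $\kappa\ge1$, $\gamma\ge0$ and $0<\delta<1$ be rational. Put $\eta=\min\{s,2\ln K+5\}$ and*
$$\rho=\begin{cases}\rho_\gamma(\eta),&\text{if } s=K\text{ or }\gamma=0,\\ \eta^2,&\text{otherwise.}\end{cases}$$
*A randomized algorithm returns $T\in\mathcal G(s,\kappa)$ and a number $L$ such that*
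$$L\le\inf_{\mathcal G(s,\kappa)}F_\gamma\le F_\gamma(T)\le(1+\delta)\rho L .$$
*Its expected running time is polynomial in the input length and $1/\delta$. The same holds for $s=K$ and $\kappa=\infty$ when $AB\ne0$.*

For folds, $\rho=1$. For the leading error in any family, $\rho\le2\ln K+5$, however many rows and columns share the gauge.

## 5 The Approximation Threshold

The rotation used in Theorem 4.1 ignores the data. On some products a well-chosen rotation removes almost all of its loss. The next theorem shows that such products cannot be recognized efficiently.

**Theorem 5.1 (Sharp gap for gauge selection).** *Fix $0<\delta<1$. Consider inputs with $B=A^\top$, with $K$ above any prescribed constant, and with a block size $s\mid K$ satisfying $s\le K^\delta$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm distinguishes the following cases.*

1. *Some $U\in\mathcal G(s,1)$ satisfies $F_\gamma(U)\le(1+\delta)\,\mathcal N_\gamma$ for all $\gamma\ge0$.*
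2. *Every $T\in\mathrm{GL}(K)$ satisfies $F_\gamma(T)\ge(1-\delta)\,\rho_\gamma(2\ln K)\,\mathcal N_\gamma$ for all $\gamma\ge0$.*

The first case uses only block rotations, while the second excludes all invertible gauges. The gap therefore applies to every family in between.

**Corollary 5.2 (Optimality of the ratios).** *Fix a rational $\gamma\ge0$, a bound $\kappa\in[1,\infty]$, and $0<\delta<1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm approximates $\inf_{\mathcal G(s,\kappa)}F_\gamma$, for all large $K$, within*

1. *$(1-\delta)\rho_\gamma(2\ln K)$, for $s=K$;*
2. *$(1-\delta)\,2\ln K$, for $\gamma=0$ and an input block size $s\le K^\delta$;*
3. *$(1-\delta)(2\ln K)^2$, for $\gamma>0$ and an input block size $s\le K^\delta$.*

*This applies both to estimating the optimal value and to finding a gauge.*

Each bound matches the dependence on $K$ in Theorem 4.1, including the constant.

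## 6 Flat Bases and Gaussian Ranges

### 6.1 Bases that are flat on every line

Let $q$ be a power of two, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$ be the trace character of $\mathbb F_q$. Let $\mathcal H$ be the space of real functions on $\mathbb F_q^2$, with $\langle u,v\rangle=q^{-2}\sum_zu(z)v(z)$. Define
$$f_{\sigma,a,b}(x,y)=\chi(\sigma xy+ax+by),\qquad \mathcal B_\sigma=\{f_{\sigma,a,b}:a,b\in\mathbb F_q\}.$$

Fix a parametrization $r\mapsto z_\ell+rh_\ell$ of each of the $q(q+1)$ affine lines $\ell$. Let $S_\ell u\in\mathbb R^{\mathbb F_q}$ list the Fourier coefficients of $u$ on $\ell$:
$$(S_\ell u)(\xi)=\frac1q\sum_{r\in\mathbb F_q}u(z_\ell+rh_\ell)\,\chi(\xi r).$$

We work in an orthogonal sum $\mathcal H^J$ of copies of $\mathcal H$, called *blocks*, and apply $S_\ell$ to each block. An *atom* is a function $f_{\sigma,a,b}$ placed in one block. The vector $\Phi u$ lists the inner products of $u$ with all atoms.

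Norms of $S_\ell u$ and $\Phi u$ use counting measure. We write $\|u\|$ for the Hilbert norm and $\|u\|_{L_r}^r=\sum_j\mathbb E_z|u_j(z)|^r$. By Parseval's identity, for a uniformly random line,
$$\mathbb E_\ell\,S_\ell^*S_\ell=I,\qquad S_\ell S_\ell^*=qI.\tag{4}$$

**Lemma 6.1 (Flat bases).** *Each $\mathcal B_\sigma$ is an orthonormal basis of $\mathcal H$. Functions from different bases have inner product $\pm1/q$. For every atom $f$ and line $\ell$, the vector $S_\ell f$ is a signed coordinate vector.*

Consequently, for any sign vector $\varepsilon$, the row $S_\ell^*\varepsilon$ has inner product $\pm1$ with every atom. The next lemma is a converse: large Fourier coefficients on lines can come only from correlation with an atom.

**Lemma 6.2 (Inverse line test).** *Let $0<\zeta<1$ and $q\ge\zeta^{-32}$. If $w\in\mathcal H^J$ satisfies $\|w\|\le1$ and $\|\Phi w\|_\infty\le\zeta^7$, then*
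$$\big(\mathbb E_\ell\|S_\ell w\|_\infty^2\big)^{1/2}\le2\zeta^{1/3}.$$

### 6.2 Random signs attain the Gaussian range

Let $\mu_d$ be the expected maximum absolute value of $d$ independent standard Gaussians. Recall that $\mu_d=(1+o(1))\sqrt{2\ln d}$. The next lemma is the source of the constant $2$.

**Lemma 6.3 (Sharp minoration).** *Let $y_1,\dots,y_K\in\mathbb R^N$, let $\varepsilon$ be uniform on $\{\pm1\}^N$, and put $b=(\mathbb E\max_k\langle\varepsilon,y_k\rangle^2)^{1/2}$. Let $p\ge\max\{3,\ln 2K\}$. For every $d\ge1$ there is a subspace $D$ of dimension at most $d$ such that*
$$|\langle y_k,v\rangle|\le b\left(\frac{1+4/p}{\mu_d}\,\|v\|_2+p^5\|v\|_\infty\right)\qquad\text{for all $k$ and all }v\perp D .$$

## 7 The Reduction

### 7.1 Label Cover and parameters

A Label Cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a set of accepted label pairs for each edge. Its value is the largest fraction of edges satisfied by a labeling of the vertices. We use the following theorem of Dinur and Steurer (2014, Corollary 1.4 in the arXiv version).

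> For every constant $c'>0$, given a Label Cover instance of size $\nu$ with alphabet size at most $\nu$, it is NP-hard to decide whether its value is $1$ or at most $(\log\nu)^{-c'}$.

Edge weights can be replaced by polynomially many parallel edges. This preserves value $1$ and changes other values by $O(1/\nu)$. Since $c'$ is arbitrary, we may take the instance unweighted, with $c'=520$. We call the two cases *satisfiable* and *low-value*. An instance with an edge that accepts no pair is rejected at once.

Fix an integer $\Gamma\ge\max\{7,2/\delta\}$ with $\big(\frac{\Gamma-3}{\Gamma+3}\big)^2>1-\delta$. Let $q$ be a power of two in $[\nu^2,2\nu^2)$, and set
$$M=q^\Gamma,\quad J=E\times[M],\quad s=q^2,\quad K=q^2|J|,\quad d=q^{\Gamma-3},\quad p=\lceil\ln2K\rceil .$$
Then $K$ is polynomial in $\nu$, and
$$s\le K^\delta,\qquad p=\Theta(\log\nu),\qquad \ln d\ge\tfrac{\Gamma-3}{\Gamma+3}\ln K.\tag{5}$$
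Below, $\nu$ is large and $o(1)$ refers to $\nu\to\infty$, uniformly over instances and gauges. Dividing function values by $q$ identifies $\mathcal H^J$ isometrically with $\mathbb R^K$.

For each edge $e$, fix a surjection $\pi_e$ from $\mathbb F_q$ onto its accepted pairs. Choosing the basis $\mathcal B_\sigma$ in a block $(e,i)$ will represent the pair $\pi_e(\sigma)$.

### 7.2 The rows

One *draw* is a random matrix $Z$ with the following $1+|\Sigma|$ rows.

**Line row.** Choose a uniform line $\ell$ and uniform signs $\varepsilon\in\{\pm1\}^{J\times\mathbb F_q}$. The row is $S_\ell^*\varepsilon$.

**Label rows.** Choose a uniform endpoint $v$ of a uniform edge. For each $\lambda\in\Sigma$, add the row $Y_{v,\lambda}/p$, defined as follows. Independently in each block $(e,i)$ with $v\in e$, choose a uniform $f_{\sigma,a,b}$ and a uniform sign. Put the signed function in that block if $\pi_e(\sigma)$ assigns $\lambda$ to $v$. All other blocks of $Y_{v,\lambda}$ are zero.

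For a tuple $t=(t_1,\dots,t_K)$ of vectors in $\mathbb R^K$, the expected sum of squared ranges in one draw is
$$\mathcal R(t)=\mathbb E_{\ell,\varepsilon}\max_k\langle\varepsilon,S_\ell t_k\rangle^2+\frac1{p^2}\,\mathbb E_v\sum_{\lambda}\mathbb E\max_k\langle Y_{v,\lambda},t_k\rangle^2 .\tag{6}$$
By (4), the line row has squared norm $K$ and identity covariance. The label rows have total squared norm at most $|\Sigma||J|/p^2\le K/p^2$. Hence
$$\mathcal R(t)\ge\max_k\|t_k\|^2,\qquad K\le\|Z\|_F^2\le(1+p^{-2})K .\tag{7}$$

The reduction forms $A$ by stacking $K^8$ independent draws and multiplying by $K^{-4}$. It sets $B=A^\top$. All entries are rational.

### 7.3 Analysis

**Proposition 7.1 (Sampling).** *With probability $1-o(1)$, every tuple $t$ satisfies*
$$\sum_i\max_k(A_{i,:}t_k)^2\ge(1-1/K)\,\mathcal R(t).$$

**Proposition 7.2 (Completeness).** *If the instance is satisfiable, some $U\in\mathcal G(s,1)$ has $R_A(U)\le1+2/p^2$ for every outcome of the draws.*

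**Proposition 7.3 (Soundness).** *If the instance is low-value, then for every tuple $t$ there is a subspace $V$ of codimension $o(K)$ whose orthogonal projection $\Pi_V$ satisfies*
$$\mathcal R(t)\ge(1-o(1))\,2\ln d\cdot\max_k\|\Pi_Vt_k\|^2 .$$

Proposition 7.3 assumes nothing about the orthogonality, conditioning, or support of the $t_k$. We can therefore apply it both to the columns of $T$ and to the rows of $T^{-1}$. A trace identity then gives Theorem 5.1.

## 8 Discussion

**Learned transforms.** Corollary 5.2 covers every polynomial-time procedure for minimizing (1), including gradient methods. Such a procedure may do well on particular data, but it cannot improve the worst-case leading constant. The number $L$ in Theorem 4.1 bounds its possible gain on any given product.

**Output rotations.** When the output axes may also be rotated, the optimal value is explicit at Hadamard dimensions (Sao et al., 2026b). Keeping those axes fixed can raise the leading error by a factor $(2-o(1))\ln K$. By Theorem 5.1, it is also hard to tell whether this happens.

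**Open problems.** Our hard instances have blocks of size $K^{\Theta(1)}$. We do not determine the best ratio for a fixed $s\ge2$. A deterministic reduction, and an analogous threshold for round-to-nearest, also remain open.

## 9 Conclusion

The fold GP is the first member of a family of tractable relaxations indexed by block size and condition number. For dense gauges, the relaxation certifies the ratio $\rho_\gamma(2\ln K+5)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, this ratio is asymptotically optimal for every condition-number bound, both for the leading error and for the exact expected error.

## Appendix A Proofs

### Theorem 4.1 (certified gauge selection)

Rescale $A$ and $B$ to have integer entries. Let $G^\star$ be the minimum of (3) over block-diagonal $P\succ0$ of condition number at most $\kappa^2$. It is attained because $G$ is continuous and invariant under scaling.

The inequality $\|z\|_\infty^2\ge\|z\|_2^2/s$, applied in each block, gives $F_\gamma(T)\ge G(TT^\top)\ge G^\star$ on $\mathcal G(s,\kappa)$.

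*Solving the relaxation.* If $\kappa=1$, take $P=I$ and $L=G(I)$. Otherwise, for each power $\omega$ of $1+\delta$ in $[1,(1+\delta)K]$, consider the semidefinite program in block-diagonal $P,Q$ and a scalar $\lambda$:
$$
\begin{aligned}
\text{minimize}\quad&w_B(Q)+(\omega+\gamma K)\,r_B(Q)\\
\text{subject to}\quad&r_A(P)\le1,\quad w_A(P)\le\omega,\quad\lambda I\preceq P\preceq\kappa^2\lambda I,\quad\begin{pmatrix}P&I\\I&Q\end{pmatrix}\succeq0 .
\end{aligned}
$$
The last constraint gives $P\succ0$ and $Q\succeq P^{-1}$. The objective at a feasible point is therefore at least $G(P)$.

Conversely, scale a minimizer $P^\star$ of $G$ so that $r_A(P^\star)=1$. Then $s\le w_A(P^\star)\le K$. Some $\omega$ lies in $[w_A(P^\star),(1+\delta)w_A(P^\star)]$, and its program has value at most $(1+\delta)G^\star$.

Each program is strictly feasible with $P$ and $Q$ multiples of $I$. Feasibility forces $\lambda\le K$. At an optimum we may take $Q=P^{-1}$ and one of the first two constraints tight, which forces $\lambda\ge\kappa^{-2}\|A\|_F^{-2}$. Thus the relevant eigenvalues and the optimal value have upper and positive lower bounds of polynomial bit length. The ellipsoid method solves each program within a factor $1+\delta$ in polynomial time.

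Take the best solution found, and let $L$ be its value divided by $(1+\delta)^2$. Then
$$L\le G^\star,\qquad G(P)\le(1+\delta)^2L .\tag{8}$$

For $s=K$ and $\kappa=\infty$, use the regularized balancing of Sao et al. (2026b). Put $X=A^\top A+\tau I$, $Y=BB^\top+\tau I$, and $P=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}$. Then
$$\operatorname{tr}(XP)=\operatorname{tr}(YP^{-1})=\|X^{1/2}Y^{1/2}\|_*\le\|AB\|_*+K\sqrt\tau\,\big(\|A\|_F+\|B\|_F+\sqrt\tau\big).$$
The two traces bound $w_A(P)$ and $w_B(P^{-1})$. Since $\|AB\|_*\ge1$, a $\tau$ of polynomial bit length gives $G(P)\le(1+\delta)^2L$ for the lower bound $L=\mathcal N_\gamma$.

*Rounding.* Let $T=P^{1/2}U$, where $U$ has independent Haar orthogonal blocks. Then $T\in\mathcal G(s,\kappa)$, $W_A(T)=w_A(P)$, and $W_B(T)=w_B(P^{-1})$.

If $u$ is uniform on the unit sphere of $\mathbb R^s$, the even moments of $\sqrt s\,u_1$ are at most those of a standard Gaussian. Hence $\Pr(su_1^2>x)\le2e^{-x/2}$. For a nonzero row $a$ of $A$, set
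$$\Xi=\frac{s\,\|aT\|_\infty^2}{\max_ra_{I_r}P_ra_{I_r}^\top}.$$
Then $\Xi\le s$ and $\Pr(\Xi>x)\le2Ke^{-x/2}$. So $\Xi$ is stochastically dominated by $2\ln(2K)$ plus twice a standard exponential variable, and
$$(\mathbb E\,\Xi^2)^{1/2}\le\min\{s,\,2\ln(2K)+2\sqrt2\}\le\eta.$$
Minkowski's inequality gives $(\mathbb ER_A^2)^{1/2}\le\eta\,r_A(P)$. Likewise $(\mathbb ER_B^2)^{1/2}\le\eta\,r_B(P^{-1})$. By Cauchy–Schwarz,
$$\mathbb EF_\gamma(T)\le\eta\,(r_Aw_B+r_Bw_A)+\eta^2\gamma Kr_Ar_B\le\rho\,G(P).$$
For $s=K$, the last step uses $w_A=Kr_A$ and $w_B=Kr_B$.

By Markov's inequality, a trial satisfies $F_\gamma(T)\le(1+\delta)\rho G(P)$ with probability at least $\delta/2$. Repeat until it does. Then $F_\gamma(T)\le(1+\delta)^3\rho L$ by (8), and we rescale $\delta$.

Polynomially many bits suffice in this step. Represent $U$ by rational Householder reflectors. Add a small multiple of $I$ to $P^{1/2}$ before rounding its entries, so that the condition-number bound is preserved. ∎

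### Lemma 6.1 (flat bases)

For equal $\sigma$, the claim is orthogonality of characters. For different bases, the inner product is $\mathbb E_{x,y}\chi(\sigma'xy+a'x+b'y)$ with $\sigma'\ne0$. Averaging over $x$ leaves the single value $y=a'/\sigma'$, which gives $\pm1/q$.

On a line, $\sigma xy+ax+by$ is a polynomial of degree at most two in the parameter $r$. Since $\operatorname{Tr}(x^2)=\operatorname{Tr}x$, we have
$$\chi(\alpha r^2)=\chi(\sqrt\alpha\,r).\tag{9}$$
The restriction of $f_{\sigma,a,b}$ to the line is therefore a signed character. ∎

### Lemma 6.2 (inverse line test)

*Step 1: fourth moments.* We claim that every $u\in\mathcal H^J$ satisfies
$$\mathbb E_\ell\|S_\ell u\|_4^4=\frac q{q+1}\Big(\|\Phi u\|_4^4+q^{-2}\|u\|_{L_4}^4\Big),\qquad \mathbb E_\ell\|S_\ell u\|_4^4\le\|u\|^4 .\tag{10}$$
It suffices to treat one block and then sum over blocks. Write
$$u_\square(z,h,h')=u(z)u(z+h)u(z+h')u(z+h+h').$$
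In characteristic two, the sum of $xy$ over these four points is $\det(h,h')$. Orthogonality of characters gives
$$\|\Phi u\|_4^4=q^{-5}\sum_{z,\ \det(h,h')=0}u_\square,\qquad\|S_\ell u\|_4^4=q^{-3}\sum_{z\in\ell,\ h,h'\in\mathbb F_qh_\ell}u_\square .$$
A triple $(z,h,h')$ with zero determinant occurs for exactly one line, unless $h=h'=0$. In that case it occurs for $q+1$ lines. Averaging over the $q(q+1)$ lines proves the identity in (10).

For the inequality, write
$$q^3\|S_\ell u\|_4^4=\sum_{h\in\mathbb F_qh_\ell}\Big(\sum_{z\in\ell}u(z)u(z+h)\Big)^2.$$
Expand the term $h=0$ and apply Cauchy–Schwarz to the others. The result is at most
$$\sum_{z\in\ell}u(z)^4+(q+1)\sum_{z\ne z'\in\ell}u(z)^2u(z')^2 .$$
The sum of this bound over all lines is $(q+1)(\sum_zu(z)^2)^2=(q+1)q^4\|u\|^4$, which proves the claim.

*Step 2: a dual function.* For each $\ell$, choose a signed coordinate vector $e_\ell$ with $\langle S_\ell w,e_\ell\rangle=\|S_\ell w\|_\infty$. Put $g=\mathbb E_\ell S_\ell^*e_\ell$, so that
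$$\langle w,g\rangle=\mathbb E_\ell\|S_\ell w\|_\infty .$$
We claim that
$$\|g\|_{L_4}\le1,\qquad\|\Phi g\|_3\le2^{1/3}.\tag{11}$$

By the triangle inequality, it suffices to prove (11) for the average $g_0$ over one parallel class of lines. By (9), an invertible linear change of the variables $(x,y)$ permutes the atoms. We may therefore take the lines horizontal.

On the line at height $y$, the function $g_0$ equals $\pm\chi(\alpha(y)x)$ in one block $j(y)$ and vanishes in the others. This gives the first bound. For the second, let
$$N_{j,\sigma,a}=|\{y:\ j(y)=j,\ \alpha(y)=\sigma y+a\}|.$$
The coefficient of $g_0$ at $f_{\sigma,a,b}$ in block $j$ is $q^{-1}\sum_y\pm\chi(by)$. The sum runs over these $N_{j,\sigma,a}$ values of $y$, and the signs do not depend on $b$. Each such coefficient has magnitude at most $N_{j,\sigma,a}/q$. By Parseval, their squares sum over $b$ to $N_{j,\sigma,a}/q$. Thus
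$$\|\Phi g_0\|_3^3\le q^{-2}\sum_{j,\sigma,a}N_{j,\sigma,a}^2\le q^{-2}\big(q^2+q(q-1)\big)\le2 .$$
Here each $y$ is counted by $q$ triples $(j,\sigma,a)$, and each pair $y\ne y'$ by at most one.

*Step 3: decomposition.* By (10), every $u$ satisfies
$$|\langle g,u\rangle|\le\mathbb E_\ell\|S_\ell u\|_4\le\big(\|\Phi u\|_4^4+\|q^{-1/2}u\|_{L_4}^4\big)^{1/4}.$$
The Hahn–Banach theorem therefore gives
$$g=\Phi^*x+q^{-1/2}\psi,\qquad\|x\|_{4/3}\le1,\qquad\|\psi\|_{L_{4/3}}\le1.$$
Split $x=x'+x''$, where $x'$ keeps the entries of magnitude above $\zeta^{18}$. Then $\|x'\|_1\le\zeta^{-6}$ and $\|x''\|_{3/2}\le\zeta^2$. Put $g'=\Phi^*x'$ and $g''=g-g'$. Hölder's inequality and (11) give
$$|\langle g,g''\rangle|\le2^{1/3}\zeta^2+q^{-1/2}\le3\zeta^2 .$$

Let $f$ be an atom in the support of $x'$, so that $x''$ vanishes at $f$. By Lemma 6.1, the inner products of $f$ with the other atoms have $\ell_4$ norm at most $(q^3q^{-4})^{1/4}$. Hence
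$$|\langle f,g''\rangle|\le q^{-1/4}+q^{-1/2}\le2\zeta^8,\qquad\text{so}\qquad|\langle g',g''\rangle|\le2\zeta^2.$$
It follows that $\|g''\|^2=\langle g,g''\rangle-\langle g',g''\rangle\le5\zeta^2$. Consequently,
$$\mathbb E_\ell\|S_\ell w\|_\infty\le\|\Phi w\|_\infty\|x'\|_1+\|g''\|\le4\zeta .$$

Finally, let $Y=\|S_\ell w\|_\infty$. By (10), $\mathbb EY^4\le1$. Hölder's inequality gives $\mathbb EY^2\le(\mathbb EY)^{2/3}(\mathbb EY^4)^{1/3}\le(4\zeta)^{2/3}$, which implies the lemma. ∎

### Lemma 6.3 (sharp minoration)

The case $b=0$ is trivial. Scale so that $b=1$; then $\|y_k\|_2\le1$.

*Clipping.* Let $\theta=p^{-5}$, and obtain $\bar y_k$ by clipping each entry of $y_k$ to $[-\theta,\theta]$. Then
$$\|y_k-\bar y_k\|_1\le\|y_k\|_2^2/\theta\le p^5 .\tag{12}$$
We use the contraction principle (Ledoux and Talagrand, 1991, proof of Theorem 4.12). For a finite set of vectors $y$ and a $1$-Lipschitz $\varphi$ with $\varphi(0)=0$, it states that
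$$\mathbb E\max_y\sum_i\varepsilon_i\varphi(y_i)\le\mathbb E\max_y\sum_i\varepsilon_iy_i.$$
Applied to $\{\pm y_k\}$, it gives $\mathbb E\max_k|\langle\varepsilon,\bar y_k\rangle|\le1$.

*Gaussian comparison.* Put $\beta=p^2$ and
$$\Psi(x)=\beta^{-1}\ln\sum_{u\in\{\pm\bar y_k\}}e^{\beta\langle x,u\rangle}.$$
Then $0\le\Psi(x)-\max_k|\langle x,\bar y_k\rangle|\le1/p$.

Write $[\cdot]_x$ for the average over $u$ with weights proportional to $e^{\beta\langle x,u\rangle}$. The derivative $\partial_i^3\Psi(x)$ is $\beta^2$ times the third central moment of $u_i$, so
$$|\partial_i^3\Psi(x)|\le2\beta^2\theta\,[u_i^2]_x .$$
Changing $x_i$ by at most $2$ changes each normalized weight by a factor of at most $e^{4\beta\theta}$.

Let $g$ be an independent standard Gaussian vector, and put $X_\tau=\sqrt\tau\,\varepsilon+\sqrt{1-\tau}\,g$. Obtain $X_\tau^{(i)}$ by replacing $\varepsilon_i$ with an independent uniform variable on $[-1,1]$. Use Gaussian integration by parts and the identity $\mathbb E\,\varepsilon_i\phi(\varepsilon_i)=\frac12\int_{-1}^1\phi'$. They give
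$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E\Psi(X_\tau)=\frac12\sum_i\mathbb E\big[\partial_i^2\Psi(X^{(i)}_\tau)-\partial_i^2\Psi(X_\tau)\big].$$
By the mean value theorem, the absolute value of this derivative is at most
$$2\beta^2\theta e^{4\beta\theta}\,\mathbb E\sum_i[u_i^2]_{X_\tau}\le\frac{2e^{4/p^3}}p\le\frac3p .$$
Integrating over $\tau$ gives
$$\mathbb E\max_k|\langle g,\bar y_k\rangle|\le1+4/p .\tag{13}$$

*The subspace.* Select $d$ vectors among the $\bar y_k$, each farthest from the span of those already selected. Let $D$ be their span and $r=\max_k\operatorname{dist}(\bar y_k,D)$.

Suppose $r>0$. Each selected vector has distance at least $r$ from the span of its predecessors. Conditionally on the earlier inner products with $g$, its inner product with $g$ is thus Gaussian with standard deviation at least $r$. Shifting a centered Gaussian or increasing its variance can only lower the probability of $[-x,x]$. Therefore
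$$\Pr\big(\max_k|\langle g,\bar y_k\rangle|\le x\big)\le\Pr(r|g_1|\le x)^d .$$
With (13), this gives $r\mu_d\le1+4/p$, which also holds if $r=0$.

For $v\perp D$ we have $|\langle\bar y_k,v\rangle|\le r\|v\|_2$. Combining this with (12) proves the lemma. ∎

### Proposition 7.1 (sampling)

By homogeneity, restrict to the unit sphere of the norm $\max_k\|t_k\|$, where $\mathcal R(t)\ge1$. For one draw, the function
$$t\mapsto\sum_i\max_k(Z_{i,:}t_k)^2$$
has mean $\mathcal R(t)$. By (7), it takes values in $[0,2K]$ and is $4K$-Lipschitz on this sphere.

The sphere has a $1/(16K^2)$-net of at most $(33K^2)^{K^2}$ points. At one net point, the average of $K^8$ draws deviates from its mean by more than $1/(2K)$ with probability at most $2e^{-K^4/8}$, by Hoeffding's inequality. A union bound and the Lipschitz estimate show that, with probability $1-o(1)$, the deviation is at most $1/K$ everywhere. ∎

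### Proposition 7.2 (completeness)

Fix a satisfying labeling. For each edge $e$, choose $\sigma(e)$ so that $\pi_e(\sigma(e))$ is the pair of labels on $e$. Let the columns of $U$ be the basis $\mathcal B_{\sigma(e)}$ in each block $(e,i)$.

By Lemma 6.1, a line row has range exactly $1$ in this basis. If $\lambda$ is the label of $v$, then $Y_{v,\lambda}$ has range at most $1$. For any other $\lambda$, each nonzero block $(e,i)$ of $Y_{v,\lambda}$ comes from a basis other than $\mathcal B_{\sigma(e)}$. Its range is then at most $1/q$.

The squared ranges in each draw therefore sum to at most $1+p^{-2}(1+|\Sigma|/q^2)\le1+2/p^2$. ∎

### Proposition 7.3 (soundness)

The zero tuple is trivial. Otherwise scale so that $\mathcal R(t)=1$; then $\|t_k\|\le1$ by (7). Put
$$\zeta=p^{-18},\qquad\Lambda=\zeta^{-7}=p^{126},\qquad\vartheta=p^{-128}.$$
By (5), $q$ eventually exceeds every fixed power of $p$.

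*Step 1: few blocks contain a correlated atom.* Call an atom $f$ a *witness* if $|\langle t_k,f\rangle|>\vartheta$ for some $k$. Call a block *marked* if it contains a witness. We claim that fewer than $2|J|/p$ blocks are marked.

Suppose not. Then at least a $1/p$ fraction of the edges have at least $M/p$ marked blocks. Call these edges *heavy*. For a heavy edge $e$, one of the $q^3$ functions $f_{\sigma,a,b}$ is a witness in at least $M/(pq^3)$ of its blocks. Denote this function by $f_e$, with $f_e\in\mathcal B_{\sigma(e)}$.

Let $\mathcal L(v)$ be the set of labels assigned to $v$ by the pairs $\pi_e(\sigma(e))$, as $e$ ranges over the heavy edges at $v$.

Suppose that $\lambda\in\mathcal L(v)$ comes from the edge $e$. Consider the event that, in forming $Y_{v,\lambda}$, the function $f_e$ is chosen in a block of $e$ where it is a witness. Its probability is at least $1-e^{-M/(pq^6)}\ge1/2$. On this event, fix the chosen functions and the corresponding index $k$. Averaging $\langle Y_{v,\lambda},t_k\rangle^2$ over the independent signs gives at least $\vartheta^2$. Thus (6) yields
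$$1\ge\frac{\vartheta^2}{2p^2}\,\mathbb E_v|\mathcal L(v)|,\qquad\text{so}\qquad\mathbb E_{(u,v)\in E}\big(|\mathcal L(u)|+|\mathcal L(v)|\big)\le4p^{258}.$$

By Markov's inequality, at least a $1/(2p)$ fraction of the edges are heavy and have $|\mathcal L(u)|+|\mathcal L(v)|\le8p^{259}$. Choose a uniform label from every nonempty list. Each such edge is satisfied with probability at least $1/(16p^{518})$.

The instance therefore has value at least $1/(32p^{519})$. By (5), this exceeds $(\log\nu)^{-520}$ for large $\nu$, a contradiction.

*Step 2: decomposing each $t_k$.* Let $b_\ell^2=\mathbb E_\varepsilon\max_k\langle\varepsilon,S_\ell t_k\rangle^2$, so that $\mathbb E_\ell b_\ell^2\le1$. For each line, apply Lemma 6.3 to the vectors $S_\ell t_k$ to obtain a subspace $D_\ell$. Put
$$D=\sum_\ell S_\ell^*D_\ell,\qquad\dim D\le q(q+1)d\le2M/q .$$

Suppose $w\perp D$, $\|w\|\le1$, and $\|\Phi w\|_\infty\le1/\Lambda$. Then $S_\ell w\perp D_\ell$ for every $\ell$. By (4), Lemma 6.3, Cauchy–Schwarz, and Lemma 6.2,
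$$
\begin{aligned}
|\langle t_k,w\rangle|&\le\mathbb E_\ell\,b_\ell\Big(\frac{1+4/p}{\mu_d}\|S_\ell w\|_2+p^5\|S_\ell w\|_\infty\Big)\\
&\le\frac{1+4/p}{\mu_d}+\frac2p=:a .
\end{aligned}
$$
Since $\ln d\le p$, we have $a=(1+o(1))/\sqrt{2\ln d}\le1$.

By homogeneity, $|\langle t_k,w\rangle|\le a\max\{\|w\|,\Lambda\|\Phi w\|_\infty\}$ for all $w\perp D$. The Hahn–Banach theorem gives
$$t_k=u_k+y_k+\Phi^*x_k,\qquad u_k\in D,\qquad\|y_k\|+\|x_k\|_1/\Lambda\le a .\tag{14}$$
Atoms have unit norm, so $\|u_k\|\le1+\Lambda\le2\Lambda$.

*Step 3: removing the atomic part.* Call a block *exposed* if it contains an atom $f$ with $\|\Pi_Df\|>\vartheta/\Lambda$. Choose one such atom in each exposed block. These atoms are orthonormal, so the number of exposed blocks is at most
$$(\Lambda/\vartheta)^2\dim D\le2p^{508}M/q=o(|J|).$$

Let $\Pi_0$ project onto the blocks that are neither marked nor exposed, and put $z_k=\Pi_0(t_k-u_k)$. Every atom $f$ in these blocks satisfies
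$$|\langle z_k,f\rangle|\le\vartheta+2\Lambda\cdot\vartheta/\Lambda=3\vartheta.$$
All other atoms are orthogonal to $z_k$. By (14),
$$\|z_k\|^2=\langle z_k,y_k\rangle+\langle\Phi z_k,x_k\rangle\le a\|z_k\|+3\vartheta\Lambda=a\|z_k\|+3/p^2 .$$
Hence $\|z_k\|\le a+\sqrt3/p=(1+o(1))/\sqrt{2\ln d}$.

Let $V=D^\perp\cap\operatorname{range}\Pi_0$. Its codimension is at most $\dim D+q^2\cdot o(|J|)=o(K)$. Moreover $\Pi_Vt_k=\Pi_Vz_k$, which proves the proposition. ∎

### Theorem 5.1 (sharp gap)

The construction of Section 7 runs in randomized polynomial time. Since $B=A^\top$, we have $\|AB\|_*=\|A\|_F^2$. By (7), $\|A\|_F^2=(1+o(1))K$, so
$$\mathcal N_\gamma=(1+o(1))(2+\gamma)K.\tag{15}$$
All estimates below are uniform in $\gamma\ge0$.

*Satisfiable instances.* For the orthogonal $U$ of Proposition 7.2, we have $R_B(U)=R_A(U)\le1+o(1)$ and $W_A(U)=W_B(U)=\|A\|_F^2$. Hence $F_\gamma(U)\le(1+o(1))\mathcal N_\gamma$, which is case 1.

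*Low-value instances.* Assume the event of Proposition 7.1. Applying it to tuples with one nonzero vector and using (7) gives $\|Ax\|^2\ge(1-1/K)\|x\|^2$ for all $x$. Thus every $T\in\mathrm{GL}(K)$ satisfies
$$W_A(T)\ge(1-o(1))\|T\|_F^2,\qquad W_B(T)\ge(1-o(1))\|T^{-1}\|_F^2 .\tag{16}$$

Let $t_k$ be the columns of $T$ and $t_k'$ the transposed rows of $T^{-1}$. Apply Proposition 7.3 to both tuples, and let $V$ be the intersection of the two subspaces. Put
$$\alpha=\max_k\|\Pi_Vt_k\|,\qquad\alpha'=\max_k\|\Pi_Vt_k'\|,\qquad\eta_0=2\ln d .$$
Propositions 7.1 and 7.3, together with $B=A^\top$, give
$$R_A(T)\ge(1-o(1))\,\eta_0\alpha^2,\qquad R_B(T)\ge(1-o(1))\,\eta_0\alpha'^2 .\tag{17}$$

Because $\sum_kt_kt_k'^\top=I$,
$$(1-o(1))K=\dim V=\sum_k\langle\Pi_Vt_k,\Pi_Vt_k'\rangle\le\min\big\{K\alpha\alpha',\ \sqrt K\,\alpha\|T^{-1}\|_F,\ \sqrt K\,\alpha'\|T\|_F\big\}.$$
Combine this with (16) and (17). Both $R_AW_B$ and $R_BW_A$ are at least $(1-o(1))\eta_0K$, and $R_AR_B\ge(1-o(1))\eta_0^2$. By (15) and (5),
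$$F_\gamma(T)\ge(1-o(1))\,\rho_\gamma(\eta_0)\,\mathcal N_\gamma\ge(1-o(1))\Big(\frac{\Gamma-3}{\Gamma+3}\Big)^2\rho_\gamma(2\ln K)\,\mathcal N_\gamma .$$
The choice of $\Gamma$ gives case 2 for large $\nu$.

A distinguisher for the two cases would therefore decide the Label Cover problem with bounded error in polynomial time. ∎

### Corollary 5.2 (optimality of the ratios)

Apply Theorem 5.1 with a parameter $\delta'$ sufficiently small relative to $\delta$. Both $\mathcal G(K,\kappa)$ and $\mathcal G(s,\kappa)$ contain $\mathcal G(s,1)$ and lie in $\mathrm{GL}(K)$. Divide the optimum by the computable number $\mathcal N_\gamma=(2+\gamma)\|A\|_F^4/K$. The two cases are then separated by the factor
$$\frac{1-\delta'}{1+\delta'}\,\rho_\gamma(2\ln K).$$
This proves parts 1 and 2.

For part 3, fix a large integer $h$. Append $(h-1)K$ zero columns to $A$ and as many zero rows to $B$. For a gauge with $s\times s$ blocks, the padded objective $F_\gamma$ equals the original objective $F_{h\gamma}$ at the leading $K\times K$ submatrix. Moreover,
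$$\rho_{h\gamma}(2\ln K)\ge\frac{h\gamma}{2+h\gamma}\,(2\ln K)^2,\qquad\ln(hK)=(1+o(1))\ln K .$$
Taking $h$ large proves part 3.

Finally, an algorithm that finds a gauge also estimates the optimal value, by evaluating (1). ∎
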